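# Efficiency with attraction and repulsion encodes satisfiability for every non-Euclidean norm in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the unconstrained location of a facility in $\mathbb R^d$ with attracting and repulsive demand points. For Euclidean norms, Jourani, Michelot and Ndiaye characterized weak efficiency by means of two convex hulls, and they asked what happens for other norms. We prove that every other norm encodes satisfiability on $m$ variables as soon as $d\ge c_0m^{17}$, where $c_0$ is an absolute constant. One can fix $O(d)$ demand points and attach one more to each three-literal clause, so that the origin is efficient exactly when the clauses whose points are present are unsatisfiable. No regularity of the norm is assumed. Under a real, non-uniform analogue of NP ≠ coNP, it follows that no sequence of non-Euclidean norms admits a multiplier rule for efficiency of polynomial size. For a general norm we do not bound the number of digits of the points. For the $\ell_p$ norms with $p\ne2$, explicit constructions show that testing efficiency is coNP-hard when $d$ is part of the input, even with one repulsive point if $1\le p<2$.

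**Keywords** Continuous location · Efficient solutions · Attraction and repulsion · Characterization of Euclidean norms · Computational complexity

## 1 Introduction

Many facilities are wanted nearby by some users and far away by others. A minimal requirement on a site is then efficiency: no move should benefit some users while harming none.

When all demand points attract, the objectives are convex. Efficient points have then been characterized for general norms (Durier and Michelot 1986), also under constraints (Ndiaye and Michelot 1998). Repulsion destroys convexity. Nevertheless, Jourani et al. (2009, Theorem 4.4) proved the following for Euclidean norms, that is, norms deriving from a scalar product. A point $x$ is weakly efficient for an attracting set $A^+$ and a repulsive set $A^-$ iff

$$\mathrm{co}(A^+)\cap \mathrm{co}(\{x\}\cup A^-)\neq\emptyset. \tag{1}$$

For other norms they obtained only necessary conditions, and they noted the lack of a substitute for the two convex hulls. They asked for a characterization with $\ell_p$ and polyhedral norms, and suggested that the polyhedral case with a single repulsive point might be accessible.

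We show that, in high dimension, every non-Euclidean norm presents the same obstruction. However close the norm is to a Euclidean one, and whatever its regularity, recognizing efficiency includes recognizing the unsatisfiable formulas on a number of variables of order $d^{1/17}$. Unconditionally, the points which strongly dominate a site can then form $2^{\Omega(d^{1/17})}$ components with $O(d)$ demand points, whereas they form a connected set for a Euclidean norm. Under a complexity hypothesis, no criterion of type (1) and of polynomial size exists. For the rectilinear norm, one repulsive point already makes the efficiency test coNP-hard.

The closest hardness results we know concern particular norms and other problems. Maximizing an $\ell_p$ norm over a polytope is NP-hard for finite integer $p$ (Mangasarian and Shiau 1986; Bodlaender et al. 1990). We borrow from this subject the device of a cube whose vertices barely leave a ball. Cleveland et al. (2025) show that maximizing the number of users who prefer a new site is NP-hard, also for $p=2$. Anagnostides et al. (2026) prove that affine variational inequalities are hard on non-Euclidean $\ell_p$ balls. To treat all norms we use Alexandrov's differentiability theorem, the quotient of subspace theorem, and a lemma of Seymour on matroids.

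Section 2 states the main results. Section 3 describes the constraints that demand points can impose. Sections 4 and 5 prove the main theorem in two complementary cases. Section 6 treats the $\ell_p$ norms, and Sect. 7 concludes.

## 2 Notations, definitions and main results

Let $(X,\gamma)$ be a real normed space of dimension $d$, with unit ball $B$, unit sphere $S$ and dual unit ball $B^\circ$. The symbol $|\cdot|$ denotes an auxiliary Euclidean norm. Demand sets are finite.

**Definition 2.1** (Jourani et al. 2009) A point $y\neq x$ *dominates* $x$ if $\gamma(y-a)\le\gamma(x-a)$ for all $a\in A^+$ and $\gamma(y-a)\ge\gamma(x-a)$ for all $a\in A^-$. The dominance is *strict* if some inequality is strict, and *strong* if all are. The point $x$ is *strictly efficient*, *efficient* or *weakly efficient* if it is not dominated, not strictly dominated or not strongly dominated, respectively.

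Until Sect. 6 we take $x=0$ and put
$$f_a(y):=\gamma(y-a)-\gamma(a).$$
The *demand function* of $a$ is $f_a$ if $a$ attracts and $-f_a$ if $a$ repels. Thus $y\ne0$ dominates the origin iff all demand functions are nonpositive at $y$.

Fix $m\ge3$. A *clause* is a disjunction of three literals on distinct variables among $m$ Boolean variables. Assignments are written $\tau\in\{-1,1\}^m$.

**Definition 2.2** Consider continuous functions on a set $K$: *constraints* $g_1,\dots,g_r$, and one function $g_C$ for each clause $C$. A point $y$ has *type* $\tau$ if $g_C(y)<0$ for the clauses satisfied by $\tau$ and $g_C(y)>0$ for the others. These functions form a *code on $K$* if:

(a) every point at which all constraints are nonpositive has a type;

(b) every $\tau$ is the type of a point, called its *witness*, at which all constraints are negative.

**Theorem 2.1** *There is an absolute constant $c_0$ such that, for $m\ge 3$ and $d\ge c_0m^{17}$, the following assertions are equivalent:*

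(i) *$\gamma$ is not Euclidean;*

(ii) *$X\setminus\{0\}$ carries a code made of demand functions, with at most $c_0d$ constraints.*

We call $X$ *universal* if (ii) holds. The implication (i)⇒(ii) follows from Theorems 4.1 and 5.1.

*Proof of (ii)⇒(i)* The set where all constraints are negative splits, according to type, into $2^m$ disjoint nonempty open sets. If $\gamma=|\cdot|$, then $f_a(y)$ has the sign of $1-2\langle a,y/|y|^2\rangle$. The inversion $y\mapsto y/|y|^2$ therefore maps this set onto an open convex set, possibly deprived of the origin. Such a set is connected. □

The next statement follows directly from Definition 2.2.

**Corollary 2.1** *Let $\gamma$ be non-Euclidean and $d\ge c_0m^{17}$. There are a family $A_0$ of at most $c_0d$ demand points, and a demand point $a_C$ for each clause, with the following properties.*

(i) *For any set $\Psi$ of clauses, consider the demand $A_0\cup\{a_C: C\in\Psi\}$. The origin is strictly efficient if $\Psi$ is unsatisfiable, and is not weakly efficient otherwise.*

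(ii) *For the demand $A_0$, the points which strongly dominate the origin form at least $2^m$ connected components.*

A *multiplier rule* for a subset of $\mathbb R^j$ is a Boolean combination of real polynomial equations and inequalities of degree at most two, with auxiliary real unknowns, whose solution set projects onto the subset. Its size is the length of the formula, each coefficient counting as one symbol. For instance, (1) is a multiplier rule of polynomial size.

Let (H) be the hypothesis that the incidence vectors of unsatisfiable sets of clauses have no multiplier rule of size polynomial in $m$. This is an analogue of NP ≠ coNP for non-uniform computation over the reals.

**Corollary 2.2** *Assume* (H), *and let $\gamma_d$ be a non-Euclidean norm on $\mathbb R^d$ for each $d\ge2$. None of the three notions of efficiency for these norms has a multiplier rule of size polynomial in $d$ and the number of demand points.*

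*Proof* Our constructions put points of both kinds in $A_0$. Choose $a'_C\in A_0$ of the same kind as $a_C$. In a rule for efficiency, substitute the points of $A_0$ and the points $b_Ca_C+(1-b_C)a_C'$, with $b_C^2=b_C$. By Corollary 2.1 the result is a rule for unsatisfiability. □

We shall build codes on small sets and then enlarge the sets.

**Lemma 2.1** *Consider a code on a compact set $K$.*

(i) *It remains a code, with the same witnesses, if a function is replaced by a continuous function which has the same sign everywhere, or which is sufficiently close to it.*

(ii) *Suppose its functions are continuous on a compact set $K'\supset K$. There is a neighborhood $O$ of $K$ in $K'$ with this property: adding constraints which are negative at the witnesses, and simultaneously nonpositive only in $O$, yields a code on $K'$.*

*Proof* Condition (a) says that the continuous function
$$\max\Big(\max_j g_j,\ \max_\tau\min_C(\pm g_C)\Big),$$
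with signs prescribed by $\tau$, is positive on $K$. It has a positive minimum there, which gives (i). For (ii), let $O$ be the set where it is positive. □

Given a basic family of functions, a function is *available* on $K$ if it arises from the family by finitely many uniform limits and changes preserving the sign. By (i), a code of available functions yields a code in the basic family, with the same witnesses.

We say that $K$ is *cut out* of $K'$ if, for every neighborhood $O$ of $K$, constraints as in (ii) are available on $K'$. Codes then pass from $K$ to $K'$. Each construction below uses a bounded number of cuts, with $O(d)$ constraints each, so we omit further counting.

From now on $\varepsilon:=1/(100m)$.

**Lemma 2.2** *Let $K$ be compact and $z:K\to\mathbb R^m$ continuous. Assume that the affine functions of $z$ are available, together with functions $g_1,\dots,g_r$ ($r\ge0$) such that:*

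- *$|z|\ge(1-\varepsilon)\sqrt m$ wherever all $g_j\le0$;*
- *for each $\tau$, there is a point at which all $g_j<0$ and $z=t\tau$ with $1\le t\le1+\varepsilon$.*

*Then $K$ carries a code of available functions.*

*Proof* Add the constraints $\pm z_i-1-2\varepsilon$. Where all constraints are nonpositive,
$$z_i^2\ge m(1-\varepsilon)^2-(m-1)(1+2\varepsilon)^2\ge1-7m\varepsilon,$$
so $0.96\le|z_i|\le1.01$. Represent the literals by $\pm z_i$, and let $g_C$ be $-2$ minus the sum of the literals of $C$. □

## 3 Constraints in terms of the faces of the dual ball

Let $E$ be the set of extreme points of $B^\circ$. For a face $G$ of $B^\circ$, put $\sigma_G(y):=\max_{\xi\in G}\xi(y)$.

Let $V$ be a subspace. A face of the dual ball of $V$ lifts to a face of $B^\circ$ with the same support function on $V$. In particular, the extreme points of that dual ball are restrictions of elements of $E$.

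**Definition 3.1** A *flat* is an intersection of kernels of elements of $E$, including $X$ itself. A flat $V$ is *rich* if every linear form on $V$ is a multiple of the restriction of an element of $E$.

Every subspace of a rich flat is a rich flat. A flat on which $\gamma$ is smooth is rich, because its dual ball is strictly convex.

**Lemma 3.1** *Let $Y$ be a flat, and let $P$ be a compact convex set spanning $Y^*$ whose affine hull misses $0$. Suppose each relative boundary point of $P$ is a multiple of the restriction of an element of $E$. If the segment joining two such points $\xi,\xi'$ meets $\mathrm{ri}(P)$, then $Y\cap\ker\xi\cap\ker\xi'$ is a rich flat.*

*Proof* Take $\eta\in[\xi,\xi']\cap \mathrm{ri}(P)$. Modulo $\eta$, every form equals a vector $\zeta$ parallel to $P$. If $\zeta\ne0$, some $\eta+t\zeta$ with $t>0$ is a relative boundary point. □

The limits in the next lemma are Busemann functions (Walsh 2007). We need to reach them along a continuous path.

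**Lemma 3.2** *For every nonempty face $G$ of $B^\circ$ there is a continuous path $q$ in $X$ such that, as $\omega\to\infty$,*
$$\gamma(\cdot+q(\omega))-\gamma(q(\omega))\to\sigma_G$$
*uniformly on bounded sets, and $\gamma(q(\omega))-\xi(q(\omega))\to0$ for all $\xi\in G$.*

*Proof* For $G=B^\circ$ take $q=0$. Every face is reached through a finite chain of faces, each exposed in the preceding one. Suppose $q$ works for $G$, and $v$ exposes $G'$ in $G$. As $R\to\infty$ we have $\sigma_G(\cdot+Rv)-\sigma_G(Rv)\to\sigma_{G'}$. Also $\xi(v)=\sigma_G(v)$ on $G'$. Hence $q(\omega)+R(\omega)v$ works for $G'$, provided $R(\omega)$ is continuous and tends to infinity slowly enough. □

**Lemma 3.3** *There are $2d$ repulsive points, arbitrarily near $0$, whose demand functions are not simultaneously nonpositive at any point of some punctured neighborhood of $0$.*

*Proof* Take the points $\pm a_i$, where $a_1,\dots,a_d$ are small points of differentiability of $\gamma$ with independent gradients. Then $f_{\pm a_i}(y)=\mp\nabla\gamma(a_i)(y)+o(|y|)$. □

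These demand functions are negative when $\gamma(y)>2\max_i\gamma(a_i)$. We always choose the $a_i$ so small that this holds at the witnesses.

### 3.1 First order constraints

Let $u\in S$ span a flat. Denote by $\mathcal G_u$ the family of functions $\pm(\sigma_G(\cdot+v)-t)$, where $G$ is a proper face of $B^\circ$, $\xi(u)\ge0$ on $G$, and
$$t>\inf_{s\ge0}\sigma_G(v-su).$$
This family contains $\ell-t$ for all $\ell\in E$ and $t\neq0$. Adding a small constant to a member gives a member.

**Proposition 3.1** *Let $\Gamma\subset X$ be a compact set defined by $O(d)$ inequalities $g\le0$ with $g\in\mathcal G_u\cup E$. If $\Gamma$ carries a code available from $\mathcal G_u$, then $X$ is universal.*

*Proof* Let $g=\sigma_G(\cdot+v)-t\in\mathcal G_u$. Take the path $q$ of Lemma 3.2, and $s_0\ge 0$ with $\sigma_G(v-s_0u)<t$. For large $\omega$, the convex function
$$s\mapsto\gamma(q(\omega)+v-su)-\gamma(q(\omega))-t$$
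is negative at $s_0$ and tends to $+\infty$. It has a unique zero $s(\omega)>s_0$, continuous in $\omega$. Since $\sigma_G(v-su)$ is nonincreasing in $s$, we have $s(\omega)\to\infty$.

For small $\delta>0$, choose $\omega$ with $s(\omega)=1/\delta$ and put $a=u-\delta(q(\omega)+v)$. As $\delta\to0$ we have $\omega\to\infty$, and
$$\delta^{-1}f_a(u+\delta h)=\gamma(h+v+q(\omega))-\gamma(q(\omega))-t\longrightarrow g(h) \tag{2}$$
uniformly on bounded sets.

Choose $\theta>1$ with $\Gamma\subset(\theta-1)B$. For any $M\ge\theta$, the set $\Gamma$ is cut out of $MB$ by relaxing its defining inequalities. By (2), for small $\delta$ the set $u+\delta MB$ carries a code of demand functions with witnesses in $u+\delta\Gamma$.

It remains to confine $y$ to such a set. Let $\ell_1,\dots,\ell_{d-1}\in E$ define $\mathbb Ru$. Add the following constraints, all negative at the witnesses:

- the convex functions $f_a$ given by (2) for $g=\pm\ell_i-\theta$;
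- $f_{(1+\theta\delta)u/2}$ and $-f_{(1-\theta\delta)u/2}$;
- the functions of Lemma 3.3.

We claim that, for some $M$ and all small $\delta$, they confine $y\ne0$ to $u+\delta MB$. Otherwise there are feasible points $y=u+\delta h$ with $\delta\to0$ and $\gamma(h)\to\infty$. By convexity, the first constraints hold on the segment $[u,y]$. By (2), all $\ell_i$ therefore vanish at every cluster point of $h/\gamma(h)$.

Along a subsequence we thus have $y=(1\pm s)u+o(s)$, where $s=\delta\gamma(h)$ is bounded and $\delta=o(s)$. The second pair of constraints gives
$$\big|\tfrac12\pm s\big|-\tfrac12=o(s).$$
This forces the minus sign and $s\to1$. Hence $y\to0$, contrary to Lemma 3.3. □

### 3.2 Restriction to a flat

For a flat $V$, put $V_{[M]}:=\{y\in V:1/M\le\gamma(y)\le M\}$. Call $u\in V\setminus\{0\}$ *good* if, for all large $M$, the set $V_{[M]}$ carries codes of demand functions with witnesses arbitrarily near $u$. The demand points need not lie in $V$.

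**Proposition 3.2** *If the good points fill a nonempty open subset of $V$, then $X$ is universal.*

*Proof* Write $V$ as the solution set of at most $2d$ inequalities $\ell\le0$, with $\ell\in E$ vanishing on $V$. Fix one such $\ell$. By Lemma 3.2, for a suitable $q$ the ball
$$D_j=\{y:\gamma(y+q)\le\gamma(q)+1/j\}$$
lies in $\{\ell\le2/j\}$ and contains $\{y\in V:|y|\le j\}$ in its interior.

A largest Euclidean ball in $D_j\cap V$ has contact points $z_{j,i}$, $0\le i\le\dim V$, whose outer unit normals $e_{j,i}$ have $0$ in their convex hull. Pass to a subsequence with $e_{j,i}\to e_i$. Do this for every $\ell$, and choose a good point $u$ orthogonal to none of the resulting vectors.

For each $\ell$, some $i$ satisfies $\langle e_i,u\rangle<0$. Take the witnesses so near $u$ that they satisfy the same inequalities. The ball $D_j-z_{j,i}$ has $0$ on its boundary, so it is of the form $\{f_a\le0\}$. It lies in $\{\ell\le2/j\}$, and for large $j$ it contains the witnesses in its interior. Thus $V_{[M]}$ is cut out of $X_{[M]}$.

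Finally, $f_u$ and the functions of Lemma 3.3 confine $y\neq0$ to $X_{[M]}$, for an $M$ depending only on $u$. □

## 4 The case of a norm without a large rich flat

Let $N=\lceil c_1m^4\rceil$, where the absolute constant $c_1$ is large enough for Lemma 5.1 and for $N\ge4m+4$. Put
$$n=(m+2)N,\qquad k=m+24\binom m3,\qquad \bar n=k(n+2).$$
We assume $d\ge(2m+1)\bar n^2$, a quantity of order $m^{17}$.

**Theorem 4.1** *If $X$ has no rich flat of dimension $n$, then $X$ is universal.*

The proof requires four lemmas, in which we keep this hypothesis.

A *cap* is a nonempty intersection of $B^\circ$ with an open half-space. The caps containing an extreme point form a neighborhood base of that point in $B^\circ$. A proper face $G$ of positive dimension is *round* if it meets a cap $U$ such that all relative boundary points of $G$ in $U$ are extreme.

**Lemma 4.1** *A round face $G$ satisfies $\dim\operatorname{span}G\le n+2$. If $\dim G\ge2$, there is a nonempty open set of $w\in X$ such that $w$ takes both signs on $G$, and $w^\perp\cap\operatorname{span}G$ is spanned by extreme points of $G$.*

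*Proof* We may assume $\dim G\ge2$. The vectors $w$ which take both signs on $G$ and satisfy $P:=G\cap w^\perp\subset U$ form a nonempty open set. The relative boundary of $P$ consists of extreme points and spans $w^\perp\cap\operatorname{span}G$.

Choose a complement of $\operatorname{span}P$ spanned by elements of $E$, and let $Y$ be the flat they define. Lemma 3.1 gives a rich flat of dimension $\dim G-2$. Hence $\dim G\le n+1$. □

**Lemma 4.2** *Let $L$ be spanned by elements of $E$, with $\dim L<d-n$, and let $U$ be a cap missing $L$. Some round face $G$ has an extreme point in $U$ and satisfies $L\cap\operatorname{span}G=\{0\}$.*

*Proof* Let $V=L^\perp$. Suppose every $\xi|_V$ with $\xi\in U$ were a multiple of the restriction of an element of $E$. For $\xi_0$ interior to $U$, the restrictions of $U$ to $V\cap\ker\xi_0$ would cover a neighborhood of $0$. That subspace would be a rich flat of dimension at least $n$. So some $\xi\in U$ lacks this property.

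The set $B^\circ\cap(L+\mathbb R\xi)$ has an extreme point $\eta\in U$. Since $\eta\notin L$, we have $L+\mathbb R\eta=L+\mathbb R\xi$, and hence $\eta\notin E$.

Let $F$ be the face of $B^\circ$ with $\eta\in\mathrm{ri}(F)$. By the extremality of $\eta$ in the section, no nonzero vector parallel to $F$ lies in $L+\mathbb R\eta$. Therefore $F$ is proper and $L\cap\operatorname{span}F=\{0\}$. Among the faces of $F$ of positive dimension which meet $U$, take a minimal one $G$. It is round by minimality, and it has an extreme point in $U$. □

**Lemma 4.3** *Suppose $X^*=L_0\oplus L_1\oplus\dots\oplus L_k$, where $L_0$ is spanned by elements of $E$ and $L_i$ is the span of a round face $G_i$ for $i\ge1$. If some $\ell^*\in E$ has a nonzero component $\lambda_i$ in every $L_i$ with $i\ge1$, then $X$ is universal.*

*Proof* Let $X=X_0\oplus\dots\oplus X_k$ be the dual decomposition. As $d>\bar n$, some $u\in S\cap X_0$ spans a flat. All the $G_i$ vanish at $u$. Given $t_i>0$, we single out two points of $X_i$ by equations in $\mathcal G_u\cup E$.

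If $\dim G_i\ge2$, take $w\in X_i$ as in Lemma 4.1 with $\lambda_i(w)\ne0$. Equations from $E$ define the line $\mathbb Rw$ in $X_i$. On this line, $\sigma_{G_i}=t_i$ has two solutions.

If $G_i=[\ell,\ell']$, impose
$$\max(\ell-t_i,\ \ell'-\theta t_i)=\max(-\ell-t_i,\ -\ell'-\theta t_i)=0 .$$
The solutions are $(\ell,\ell')=\pm t_i(1,-\theta)$. Choose $\theta>0$ so that $\lambda_i$ separates them.

Impose also that $L_0$ vanish. We obtain a set which we identify with $\{0,1\}^k$, with coordinates $x_i$. On it, $\ell^*=\text{const}+\sum_i\mu_ix_i$. By choosing the $t_i$ and the labels $0,1$, we can give the $\mu_i$ any nonzero values. Each function $\frac12-x_i$ is available, because some extreme point of $G_i$ separates the two points of $X_i$.

Use $m$ coordinates for the Boolean variables, and three coordinates $b_C,e_C,e_C'$ for each clause. Consider the equations
$$(\text{number of true literals of }C)+e_C+e_C'-3b_C=0.$$
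They are solvable for every assignment, and they force $b_C$ to be the truth value of $C$.

As in the classical reduction to the knapsack problem (Karp 1972), merge them into one equation. We use multipliers which are linearly independent over $\mathbb Q$, so that the solutions are unchanged and all coefficients are nonzero. The merged equation can thus be written $\ell^*=\text{const}$. On its solution set, the functions $g_C=\frac12-b_C$ form a code. Proposition 3.1 applies. □

A *circuit* is a minimal linearly dependent set. To *contract* some vectors is to pass to the quotient by their span and discard the zero vectors. We use Seymour's lemma (see Ding et al. 1995): after contracting a largest circuit of a connected matroid, every circuit is smaller than the contracted one. It extends to infinite sets of vectors of finite rank, by passing to finite connected subsets.

**Lemma 4.4** *Let $j\ge1$. A set of nonzero vectors of rank $r$, whose circuits have at most $j+1$ elements, has a contraction of rank at least $r/j^2$ whose vectors lie on independent lines.*

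*Proof* This is clear for $j=1$. For $j\ge2$ we may treat the connected components separately. If $r\le j^2$, contract to rank one. Otherwise contract a largest circuit and use induction. The resulting rank is at least $(r-j)/(j-1)^2\ge r/j^2$. □

*Proof of Theorem 4.1* Take a maximal family of round faces with independent spans. By Lemma 4.2, the sum of their spans has codimension at most $n$. Choose bases of these spans in $E$, and complete them to a basis contained in $E$. If an element of $E$ has nonzero components in $k$ of the spans, Lemma 4.3 applies. We may therefore assume that every element of $E$ has at most $\bar n$ nonzero coordinates.

*Case 1: some circuit of $E$ has more than $\bar n+1$ elements.* Then, in some basis contained in $E$, an element of $E$ has more than $\bar n$ nonzero coordinates. Move towards this basis by single exchanges. An exchange at most doubles the largest support. We thus find a basis $e_1,\dots,e_d$ in which all supports have size at most $2\bar n$, and some $\ell^*\in E$ has a support of size greater than $\bar n\ge k$. Say this support contains $1,\dots,k$.

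Choose neighborhoods $O_i$ of $e_i$, $i\le k$, so small that replacing the $e_i$ by any points of the $O_i$ gives a basis in which these $k$ coordinates of $\ell^*$ remain nonzero. Take $e_i^*\in E\cap O_i$ with maximal support. All extreme points near $e_i^*$ have the same support as $e_i^*$. Let $\Lambda$ be the coordinate subspace determined by the supports of $\ell^*,e_1^*,\dots,e_k^*$. Then $\dim\Lambda\le2\bar n(k+1)$.

We choose successively round faces $G_i$ having extreme points $\ell_i\in O_i\cap\Lambda$. At step $i$, let $L$ be the sum of the spans of $G_1,\dots,G_{i-1}$, the lines $\mathbb Re_j^*$ with $i<j\le k$, and the lines $\mathbb Re_j\subset\Lambda$ with $j>k$. By induction, this sum is direct and does not contain $e_i^*$. Its dimension is at most $2\bar n(k+1)+\bar n<d-n$. Apply Lemma 4.2 to a cap $U\subset O_i$ around $e_i^*$ which misses $L$ and satisfies $U\cap E\subset\Lambda$.

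At the end, $\ell_1,\dots,\ell_k$ and the $e_j\in\Lambda$ with $j>k$ form a basis of $\Lambda$. Complete the final direct sum by elements of $E$. Since $\ell^*\in\Lambda$, its component in $\operatorname{span}G_i$ is a nonzero multiple of $\ell_i$. Lemma 4.3 applies.

*Case 2: all circuits have at most $\bar n+1$ elements.* Lemma 4.4 gives a flat of dimension $2m+1$ on which, in suitable coordinates, $\gamma(y)=\max_{0\le i\le2m}|y_i|$. Let $u$ be the unit vector of index $0$. Define $\Gamma$ in this flat by
$$y_0=0,\qquad \max(y_i,y_{m+i})=\max(-y_i,-y_{m+i})=1\quad(1\le i\le m).$$
On $\Gamma$ we have $y_i=-y_{m+i}=\pm1$. Represent the literals by $\pm y_i$, and let $g_C$ be $\frac12$ minus the largest literal of $C$. All these maxima are support functions of faces vanishing at $u$, so Proposition 3.1 applies. □

## 5 The case of a norm with a large rich flat

**Theorem 5.1** *If $X$ has a rich flat of dimension $n$ and is not universal, then $\gamma$ is Euclidean.*

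We keep these hypotheses throughout the section. We first find a smooth flat, then prove that it is Euclidean, and finally enlarge it to $X$.

### 5.1 Nearly Euclidean projections

Let $D$ denote the Euclidean unit ball. We use two known results, with absolute constants $c_2$ and $c_3$.

The first is the quotient of subspace theorem without symmetry (Milman and Pajor 2000; Rudelson 2000, Theorem 4 and the remark after it). For a convex body $K\subset\mathbb R^N$, there are an affine subspace $A$ through its barycenter and an affine surjection $z:A\to\mathbb R^j$, with $j\ge N/2$, such that $D\subset z(K\cap A)\subset c_2D$.

The second is Milman's form of Dvoretzky's theorem (Milman and Schechtman 1986, Chap. 2, applied to the gauge). A convex body between $D$ and $c_2D$ in $\mathbb R^j$ has a central section of any dimension up to $c_3\varepsilon^2j/\log(1/\varepsilon)$ which lies between two centered balls with radii in the ratio $1+\varepsilon$.

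**Lemma 5.1** *There is $\lambda>0$, depending only on $N$, with the following property. Let $\varphi$ be convex on an open convex subset of $\mathbb R^N$. Suppose that $K=\{\varphi\le1\}$ is compact, that $\varphi$ vanishes somewhere, and that $\varphi$ is differentiable on $\{\varphi=1\}$. Then there are an affine subspace $A$ and an affine surjection $z:A\to\mathbb R^m$ such that:*

(i) *if $h\in\Sigma$ and $\varphi(h)>1-\lambda\varepsilon$, then $|z(h)|\ge(1-\varepsilon)\sqrt m$;*

(ii) *for each $\tau$, some $h\in\Sigma$ satisfies $\varphi(h)=1$ and $z(h)=t\tau$ with $1\le t\le1+\varepsilon$.*

*Here $\Sigma$ is the set of points of $A$ where $\varphi$ has a derivative vanishing on the kernel $F$ of the linear part of $z$.*

*Proof* Apply the first result, and let $b_0$ be the barycenter. The classical inclusion $b_0+(b_0-K)/N\subset K$ gives $\varphi(b_0)\le N/(N+1)$. Choose $b_1\in K\cap A$ with $z(b_1)=-z(b_0)/c_2$, and put $b=(b_0+c_2b_1)/(1+c_2)$. Then $z(b)=0$ and $\varphi(b)\le1-\lambda$, where $1/\lambda=(1+c_2)(N+1)$.

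By the second result, we may reduce $A$ and rescale $z$ so that $b\in A$ and
$$\sqrt m\,D\subset z(K\cap A)\subset(1+\varepsilon)\sqrt m\,D\subset\mathbb R^m.$$

A point of $\Sigma$ minimizes $\varphi$ on its fiber of $z$. A fiber over $(1-\varepsilon)\sqrt mD$ meets $(1-\varepsilon)(K\cap A)+\varepsilon b$, where $\varphi\le1-\lambda\varepsilon$. This proves (i).

For (ii), take $h\in K\cap A$ over the last point of $z(K\cap A)$ on the ray $\mathbb R_+\tau$. Then $\varphi\ge1$ on the fiber of $h$, so $\varphi(h)=1$ and $h\in\Sigma$. □

### 5.2 Existence of a smooth flat

**Lemma 5.2** *The norm is smooth on some flat of dimension at least $2N$.*

*Proof* Let $V_0$ be a rich flat of dimension $n$. As long as $\gamma$ is not smooth on $V_{j-1}$, choose a minimal proper face $G_j$ of positive dimension of its dual ball, and put $V_j=V_{j-1}\cap G_j^\perp$. We use the same letter for the lift of $G_j$ to $B^\circ$ when writing support functions.

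Suppose first that some $G=G_j$ has dimension at least $N$. Take $\xi\in\mathrm{ri}(G)$, and an $N$-dimensional subspace $W\subset V_{j-1}\cap\ker\xi$ with $W\cap G^\perp=\{0\}$. Each nonzero $w\in W$ is nonconstant on $G$. By minimality, it attains its maximum on $G$ at a single point. Thus $\varphi=\sigma_G|_W$ is positive and continuously differentiable away from $0$.

Apply Lemma 5.1, and let $\Gamma=A\cap\{\varphi=1\}$. Choose $u\in S\cap V_{j-1}$ at which all elements of $G$ equal $1$. Then all the functions $\sigma_G(\cdot+v)-t$ belong to $\mathcal G_u$. Taking difference quotients, we see that the functions $\pm\partial_e\varphi-\eta$ are available on $\Gamma$. With $e$ in a basis of $F$ and $\eta>0$ small, they cut out $\Gamma\cap\Sigma$. This set carries a code by Lemmas 5.1 and 2.2. Proposition 3.1 makes $X$ universal, a contradiction.

Hence each step lowers the dimension by at most $N$. It suffices to show that $m$ steps are impossible. Otherwise take $u\in S\cap V_m$, and choose $w_j\in V_{j-1}$ taking both signs on $G_j$. The $w_j$ are independent. For $h=\sum_j\theta^{m-j}\zeta_jw_j$ we have
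$$\theta^{j-m}\sigma_{G_j}(h)\longrightarrow\sigma_{G_j}(\zeta_jw_j)\qquad(\theta\to0^+),$$
uniformly for bounded $\zeta$. Indeed, the earlier terms of $h$ are negligible, and the later ones lie in $G_j^\perp$.

The limit equals $1$ for exactly two values of $\zeta_j$. Let $z_j$ be the affine function of $\zeta_j$ equal to $\pm1$ at these values, and let $\Gamma$ be the parallelepiped $z\in[-2,2]^m$. For small $\eta$ and then small $\theta$, consider the functions
$$(1-\eta)\theta^{m-j}-\sigma_{G_j}\in\mathcal G_u.$$
They are negative at each $z=\tau$, and they force $|z_j|\ge1-\varepsilon$. Lemma 2.2 and Proposition 3.1 again give a contradiction. □

### 5.3 Comparing curvatures

From now on the basic family consists of the demand functions. Let $V$ be a rich flat. By Lemma 3.2, every linear form is available on $V_{[M]}$.

Let $p\in S$ be a point, not necessarily in $V$, at which $\gamma$ has a derivative $\nu_p$ along $V$. For $u\in V$ with $\nu_p(u)>0$, define $\chi_p(u)>0$ by $\gamma(p-\chi_p(u)u)=1$, and put
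$$\alpha_p(u):=\chi_p(u)/\nu_p(u).$$
The ball with center $a=u-p/\chi_p(u)$ and radius $1/\chi_p(u)$ has $0$ and $u$ on its boundary, and the open segment between them in its interior. For small $h\in V$, the ray through $u+h$ leaves this ball at a point $R_p(h)(u+h)$.

Let $T\subset V$ be a subspace not containing $u$. Let $P\subset T$ be a polytope near $0$ defined by $O(d)$ inequalities. The cone
$$\{\rho(u+h):\rho>0,\ h\in P\}$$
is cut out of $V_{[M]}$ by linear forms. On it, the affine functions of $h$ are available. So is $\pm(\rho-\mu R_p(h))$ for each $\mu>0$, since it has the sign of $\pm f_{\mu a}$. Consequently the *patch*
$$\{R_p(h)(u+h):h\in P\}$$
is cut out of this cone. To show that $u$ is good, it suffices to find codes on arbitrarily small patches.

Call $p$ a *second order point* along $V$ if
$$\gamma(p+h)=1+\nu_p(h)+\tfrac12H_p(h)+o(|h|^2)\qquad(h\in V)$$
for a quadratic form $H_p$, necessarily nonnegative. Substitution in the equation of the ball gives
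$$R_p(h)=1-\tfrac12\alpha_p(u)H_p(h)+o(|h|^2)\qquad(h\in V\cap\ker\nu_p). \tag{3}$$
By Alexandrov's theorem, a convex function has a second order expansion almost everywhere (see Schneider 2014). Second order points along a subspace are therefore dense in its unit sphere. We write $\nu_i,H_i,\alpha_i,R_i$ for the objects attached to $p_i$.

**Lemma 5.3** *Let $p_1,p_2$ be second order points along a rich flat $V$, and let $u\in V$ satisfy $\nu_1(u),\nu_2(u)>0$. Then $\alpha_1(u)H_1-\alpha_2(u)H_2$ has rank less than $2m$ on $V\cap\ker\nu_1\cap\ker\nu_2$.*

*Proof* The set of $u$ for which the rank is at least $2m$ is open. For such a $u$, the form is definite on an $m$-dimensional subspace $T$. By (3), in suitable coordinates on $T$,
$$R_1(h)/R_2(h)=1\pm|h|^2+o(|h|^2).$$
Consider the patch of $p_1$ over $\delta[-2,2]^m$, and put $z=h/\delta$. All the functions $\pm(R_1/R_2-\mu)/\delta^2$ with $\mu>0$ are available on it. A suitable choice of the sign and of $\mu$ converges uniformly to $m(1-\varepsilon)-|z|^2$ as $\delta\to0$. By Lemma 2.2, $u$ is good. Proposition 3.2 shows that our open set is empty. □

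### 5.4 Smooth flats are Euclidean

Let $V$ be a smooth flat of dimension at least $2N$.

**Lemma 5.4** *At every second order point $p_1\in S\cap V$ along $V$, we have $\dim\ker H_1\le N+2$.*

*Proof* Assume the contrary. Let $p_2$ maximize $|\cdot|$ on $S\cap V$. After changing its sign if necessary, the open set $\{\nu_1>0,\ \nu_2>0\}$ is nonempty. We show that each of its points $u$ is good, contradicting Proposition 3.2.

Let $a=u-p_2/\chi_{p_2}(u)\in V$. Choose an $N$-dimensional subspace
$$T\subset\ker H_1\cap\ker\nu_1\cap\ker\nu_2\cap\ker\nabla\gamma(a),$$
where gradients are taken in $V$. On $T$ we have $R_1(h)=1+o(|h|^2)$.

The function $\psi=1/R_2$ is convex near $0$, being the gauge of the ball $\{f_a\le0\}$ evaluated at $u+h$. It is $C^1$ by the implicit function theorem. Within $V$, this ball lies in a Euclidean ball tangent to it at $u$. Hence $\psi(h)\ge1+\kappa|h|^2$ for some $\kappa>0$ and all small $h\in T$.

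Apply Lemma 5.1 to $\varphi=(\psi-1)/\delta$, with $\delta$ small. The set $\{\varphi\le1\}$ lies in a cube $P\subset T$, centered at $0$, of size $O(\sqrt\delta)$. Consider the patch of $p_2$ over $A\cap P$.

On this patch $f_a=0$. For $v\in V$, the limit
$$\lim_{\beta\to0^+}f_{a+\beta v}(y)/\beta=-\big(\nabla\gamma(y-a)+\nabla\gamma(a)\big)(v)$$
is therefore available. For $v=\eta a\mp e$ with $e\in F$, it equals
$$\pm\nabla\gamma(y-a)(e)-\eta\,\nabla\gamma(y-a)(y).$$
Here $\nabla\gamma(y-a)(y)>0$ near $u$. Moreover $\nabla\gamma(y-a)(e)=0$ iff $\partial_e\psi(h)=0$. With $e$ in a basis of $F$ and $\eta>0$ small, these functions cut out the part of the patch lying over $\Sigma$.

On that part, the function $g=1-\mu R_1\psi$ is available, since it has the sign of $\rho-\mu R_1$. Take
$$1/\mu=1+\delta(1-\lambda\varepsilon/2).$$
Recall that $R_1=1+o(\delta)$ on $P$, and that $\lambda$ does not depend on $\delta$. For small $\delta$, it follows that $g\le0$ implies $\varphi>1-\lambda\varepsilon$, and that $\varphi=1$ implies $g<0$. Lemmas 5.1 and 2.2 provide a code. □

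**Lemma 5.5** *The norm is Euclidean on $V$.*

*Proof* Let $p_1,p_2\in S\cap V$ be second order points. If $\alpha_1/\alpha_2$ took two values, Lemma 5.3 would show that $H_1$ has rank less than $4m$ on $\ker\nu_1\cap\ker\nu_2$. By Lemma 5.4, that rank is at least $N-4\ge4m$. So $\alpha_1/\alpha_2$ is constant on its domain. By density and continuity, this holds for all $p_1,p_2\in S\cap V$.

Fix a plane $\Pi\subset V$, and choose $p_0\in S\cap V$ such that $\nu_{p_0}$ vanishes on $\Pi$. For $p\in S\cap\Pi$, let $\kappa(p)>0$ be the constant $\alpha_p/\alpha_{p_0}$. We claim that
$$\kappa(p)(1-\nu_p(q))=\kappa(-q)(1-\nu_q(p))\qquad(p,q\in S\cap\Pi). \tag{4}$$

If $[p,q]\subset S$, both sides vanish by smoothness. Otherwise put $u=p-q$. Then
$$\nu_p(u)=1-\nu_p(q)>0,\qquad \nu_{-q}(u)=1-\nu_q(p)>0,\qquad \chi_p(u)=\chi_{-q}(u)=1.$$
The identity $\alpha_p/\alpha_{-q}=\kappa(p)/\kappa(-q)$ holds at $u+tp_0$ for small $t>0$, hence at $u$. This is (4).

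The common value in (4) is the restriction of an affine function in each variable separately. It thus extends to a bi-affine function $Q$ on $\Pi\times\Pi$. Averaging over the four pairs $(\pm p,\pm p)$ gives $Q(0,0)>0$, while $Q(p,p)=Q(-p,-p)=0$ on $S\cap\Pi$. Hence a quadratic form is constant and nonzero on $S\cap\Pi$, and $\Pi$ is Euclidean. As $\Pi$ is arbitrary, the parallelogram law holds in $V$. □

### 5.5 Enlarging a Euclidean flat

*Proof of Theorem 5.1* Let $W$ be a Euclidean flat of largest dimension. By Lemmas 5.2 and 5.5, $\dim W\ge2N$. Suppose $W\ne X$. Dropping one equation from an independent system defining $W$ gives a non-Euclidean flat $Y=\mathbb R\times W$. Choose coordinates $(s,w)$ so that $\gamma(0,w)=|w|$ and $s$ ranges over $[-1,1]$ on $B\cap Y$.

*Step 1: the sections of $B\cap Y$ parallel to $W$ are Euclidean balls.* Let $p\in S\cap Y$ be a second order point along $Y$, with level $|s|<1$. Then $\nu_p|_W\neq0$. For $u\in W$ with $\nu_p(u)>0$, apply Lemma 5.3 in $W$ to $p$ and $u/|u|$. It shows that $H_p-\kappa(u)|\cdot|^2$ has rank less than $2m$ on $W\cap\ker\nu_p\cap u^\perp$, where
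$$\kappa(u)=\frac{2}{|u|^2\alpha_p(u)}.$$
Since $\dim W-3\ge4m$, the function $\kappa$ cannot take two values. Thus $\chi_p(u)=2\nu_p(u)/(\kappa|u|^2)$, and the section through $p$ is the ball
$$\{p-u:\ u\in W,\ \kappa|u|^2\le2\nu_p(u)\}.$$
The levels of such points $p$ are dense. By continuity,
$$B\cap Y=\{(s,w):|s|\le1,\ |w-c(s)|\le r(s)\}.$$

Here $c$ is odd, $r$ is even, $r(0)=1$, and $r+\langle c,e\rangle$ is concave for every unit vector $e$. In particular, $c$ and $r$ are locally Lipschitz on $(-1,1)$. They have second order expansions on a symmetric set $J\subset(-1,1)$ of full measure.

*Step 2: $r$ is not constant.* Otherwise $c$ is linear, and after a shear $\gamma(s,w)=\max(|s|,|w|)$. We show that $u=(2,w_0)$ is good whenever $0<|w_0|<1$. By homogeneity, this contradicts Proposition 3.2.

Take a thin simplex $P\subset\{|w|<1\}$ with a vertex at $0$ and with $w_0$ in its interior, such that $|w-w_0|<|w_0|$ on $P\setminus\{0\}$. For $|e|=1$ and $t\ge0$, the function
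$$\max(-s,\langle e,w\rangle-t)=\lim_{\rho\to\infty}f_{(\rho,\,-(\rho-t)e)}(s,w)$$
is available. Those which correspond to the facets of $P$ force $s\ge0$ and $w\in P$. For small $\eta>0$, the functions $f_{(1+\eta,0)}$ and $-f_{(1-\eta,0)}$ then force $s=0$ or $|s-2|\le2\eta$. The function $-f_{(0,w_0)}$ excludes $s=0$. Thus $\{2\}\times P$ is cut out of $Y_{[M]}$.

On this set all affine functions of $w$ are available. Put $e=w_0/|w_0|$ and $b=w_0-2e$. Then $-f_{(2,b)}=2-|w-b|$ is also available. On an $m$-dimensional affine subspace through $w_0-\delta e$ orthogonal to $e$, it has the sign of $m(1-\varepsilon)-|z|^2$ in suitably scaled coordinates $z$. For small $\delta$, the cube $z\in[-2,2]^m$ lies near $w_0$ and is cut out by affine functions. Lemma 2.2 provides the required code.

*Step 3: rich flats transverse to $W$.* Choose $s_0\in J$ with $r'(s_0)\ne0$. At the boundary points of level $s_0$, the unique outer normals are multiples of
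$$\xi_e(s,w)=\langle e,w-sc'(s_0)\rangle-sr'(s_0),\qquad|e|=1.$$
These are therefore multiples of restrictions of elements of $E$. By Lemma 3.1, $Y\cap\ker\xi_e\cap\ker\xi_{e'}$ is a rich flat for $e\ne e'$. Such flats cover the open cone
$$\mathcal U=\{(s,w):|w-sc'(s_0)|>|sr'(s_0)|\}\supset W\setminus\{0\}.$$

Put $\Phi(s,w)=|w-c(s)|^2-r(s)^2$. A point $p\in S\cap Y$ with level in $J$ is a second order point along $Y$. Implicit differentiation gives
$$\nu_p=\frac{\nabla\Phi(p)}{\nabla\Phi(p)(p)},\qquad H_p(h)=\frac{2|h|^2}{\nabla\Phi(p)(p)}\quad(h\in W\cap\ker\nu_p).$$
Take two such points and $u\in\mathcal U$ with $\nu_1(u),\nu_2(u)>0$. The form in Lemma 5.3 is then a multiple of $|\cdot|^2$ on a subspace of dimension at least $2N-4\ge2m$. This multiple must vanish, that is,
$$\frac{\chi_{p_1}(u)}{\nabla\Phi(p_1)(u)}=\frac{\chi_{p_2}(u)}{\nabla\Phi(p_2)(u)}. \tag{5}$$

*Step 4: $\Phi$ is quadratic.* Let $s_1,s_2\in J$ be near a given point of $(-1,1)$, and let $e_1,e_2$ be unit vectors with $\langle e_1,e_2\rangle<0$. Put $w_i=c(s_i)+r(s_i)e_i$, $p=(s_1,w_1)$ and $q=(s_2,w_2)$.

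Then (5) applies to $p$, $-q$ and $u=p-q$, with both numerators equal to $1$. It gives $(\nabla\Phi(p)+\nabla\Phi(q))(p-q)=0$. Write $g=|c|^2-r^2$ and $\Delta=s_1-s_2$, and use subscripts for values at $s_1,s_2$. Since $|w_i|^2=2\langle c_i,w_i\rangle-g_i$, the last identity becomes
$$\sum_{i=1}^2\langle c_1-c_2-\Delta c_i',\,w_i\rangle=g_1-g_2-\tfrac12\Delta(g_1'+g_2').$$

The $w_i$ vary independently in open subsets of spheres. Hence $\Delta c_1'=c_1-c_2=\Delta c_2'$, and the right-hand side vanishes. The first fact shows that $c$ is linear. Summing the second cyclically over three levels shows that the points $(s_i,g_i')$ are collinear. So $g$ is locally, and hence globally, a quadratic polynomial.

After a shear, $\Phi=|w|^2+\beta s^2-1$ with $0<\beta\le1$. Since $Y$ is not Euclidean, $\beta<1$. Then $\gamma(s,w)=s$ near $p_1=(1,0)$, so $H_1=0$. Choose $u\in\mathcal U$ with positive first coordinate, and $p_2$ of level $s_0$ with $\nu_2(u)>0$. The form in Lemma 5.3 has rank at least $2N-4$, a contradiction. Therefore $W=X$. □

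This completes the proof of Theorem 2.1.

## 6 The case of the $\ell_p$ norms

The preceding proof does not bound the number of digits of the demand points. For the $\ell_p$ norms we can give polynomial time reductions in the usual sense.

**Theorem 6.1** *Fix $p\in[1,\infty]$ with $p\ne2$. For the $\ell_p$ norm, with rational data and the dimension part of the input, each of the three efficiency tests is coNP-hard. Strict efficiency and efficiency remain coNP-hard with all coordinates in $\{-1,0,1\}$ and with one repulsive point if $1\le p<2$, or two if $2<p<\infty$.*

*Proof* We reduce from 3-satisfiability (Karp 1972). Let $\Psi$ be a set of clauses, and first let $p<\infty$.

Take $d=3m$ variables with values in $\{0,1\}$: one for each literal, and $t_1,\dots,t_m$. Require that the $t_i$ be equal, that the two literals of variable $i$ sum to $t_i$, and that the literals of each clause of $\Psi$ sum to at least $t_1$. This is a system of inequalities $\langle a,z\rangle\ge0$ with $a\in\{-1,0,1\}^d$. It has a nonzero solution $z\in\{0,1\}^d$ iff $\Psi$ is satisfiable. All solutions satisfy $\langle v,z\rangle=0$, where $v$ equals $1$ on the literals and $-1$ on the $t_i$.

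Let $x=-\mathbf 1$. For $z\in\{0,1\}^d$, $y=2z-\mathbf 1$ and $a\in\{-1,0,1\}^d$, we have
$$\|y-a\|_p^p-\|x-a\|_p^p=-2^p\langle a,z\rangle. \tag{6}$$
Let $\mathbf 1$ and the vectors $a$ of the system attract. If $p<2$, let $\pm v$ attract and $0$ repel. If $p>2$, reverse the roles of these three points.

By the scalar Clarkson inequality and its equality case (Lamperti 1958), the function
$$\Theta(t)=|t-1|^p+|t+1|^p-2^{p-1}(|t|^p+1)$$
vanishes at $\pm1$ and has the sign of $2-p$ elsewhere. Moreover
$$\sum_i\Theta(y_i)=\|y-v\|_p^p+\|y+v\|_p^p-2^{p-1}(\|y\|_p^p+d).$$
Comparing with the value at $x$, we see that a point $y$ dominating $x$ satisfies $\sum_i|\Theta(y_i)|\le0$. Thus $y\in\{-1,1\}^d$. By (6), $x$ is strictly efficient if $\Psi$ is unsatisfiable, and strictly dominated otherwise.

For weak efficiency, we may assume $m$ large. Add a coordinate $s$, and put $d'=d+1$. Give the attracting points the value $s=\eta:=(d')^{-5}$. Give $x$ and the repulsive points the value $s=0$. Finally, add the repulsive points $x\pm u_j/(2d')$, where $u_0=\mathbf 1$ and $u_j=\mathbf 1-2e_j$ for $1\le j\le d'$.

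Since $\max_j|\langle u_j,h\rangle|\ge\|h\|_\infty$, Taylor's formula shows that these last points exclude every $x+h$ with $0<\|h\|_\infty\le c/d^2$. Here and below the constants depend only on $p$.

A nonzero solution $z$ now gives the strongly dominating point $(2z-\mathbf 1,\eta)$. Conversely, a dominating point $(y,s)$ satisfies
$$\sum_i|\Theta(y_i)|+\mu_+(|s-\eta|^p-\eta^p)-\mu_-|s|^p\le0,$$
where $\mu_+>\mu_-$ are the numbers $2$ and $2^{p-1}$. Hence $|s|=O(\eta)$ and $\sum_i|\Theta(y_i)|=O(\eta)$.

Expansion at $\pm1$ and at infinity gives $|\Theta(t)|\ge c\min(1,(|t|-1)^2)$. So each coordinate of $y$ is within $O(\sqrt\eta)$ of that of some $2z-\mathbf 1$ with $z\in\{0,1\}^d$. By (6) and integrality, $z$ solves the system. It is nonzero because $\sqrt\eta=o(d^{-2})$.

For $p=\infty$, take $x=0$ in $\mathbb R\times\mathbb R^m$. The attracting points $(10,\pm9\cdot\mathbf 1)$ and the repulsive points $(0,\pm2e_i)$ confine a dominating point $(s,z)$ to $0<s\le20$ and $\|z\|_\infty\le1$. For each $C\in\Psi$, add the repulsive point $(11,-\frac{21}2v_C)$, where $v_C\in\{-1,0,1\}^m$ lists the signs of the literals of $C$. This point requires some literal $\pm z_i$ of $C$ to be at least $\frac12$. Dominance therefore implies satisfiability. Conversely, a satisfying assignment $\tau$ gives the strongly dominating point $(10,\frac34\tau)$. □

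## 7 Conclusion

In high dimension, every non-Euclidean norm lets efficiency with attraction and repulsion express unsatisfiability, with only a polynomial loss in size. Under (H), the Euclidean criterion (1) therefore has no counterpart of polynomial size for any sequence of non-Euclidean norms. For the $\ell_p$ norms with $p\ne2$, a test which is polynomial in the dimension and the data would imply P = NP. For efficiency under the rectilinear norm, this is so even with one repulsive point.

Our results concern growing dimension and do not preclude fast algorithms in the plane. Two quantitative questions remain open. The first is whether the exponent $17$ can be replaced by $1$. The second is whether the precision needed in Theorem 2.1 can be bounded in terms of $d$ and the distance from $\gamma$ to the Euclidean norms.

## References

Anagnostides, I., Panageas, I., & Yan, J. (2026). On the role of geometry in solving variational inequalities. arXiv:2611.04151.

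Bodlaender, H. L., Gritzmann, P., Klee, V., & van Leeuwen, J. (1990). Computational complexity of norm-maximization. *Combinatorica*, *10*, 203–225.

Cleveland, C., de Keijzer, B., & Polukarov, M. (2025). Optimal candidate positioning in multi-issue elections. arXiv:2508.13841.

Ding, G., Oporowski, B., & Oxley, J. (1995). On infinite antichains of matroids. *Journal of Combinatorial Theory, Series B*, *63*, 21–40.

Durier, R., & Michelot, C. (1986). Sets of efficient points in a normed space. *Journal of Mathematical Analysis and Applications*, *117*, 506–528.

Jourani, A., Michelot, C., & Ndiaye, M. (2009). Efficiency for continuous facility location problems with attraction and repulsion. *Annals of Operations Research*, *167*, 43–60.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations* (pp. 85–103). New York: Plenum.

Lamperti, J. (1958). On the isometries of certain function-spaces. *Pacific Journal of Mathematics*, *8*, 459–466.

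Mangasarian, O. L., & Shiau, T.-H. (1986). A variable-complexity norm maximization problem. *SIAM Journal on Algebraic and Discrete Methods*, *7*, 455–461.

Milman, V. D., & Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, *152*, 314–335.

Milman, V. D., & Schechtman, G. (1986). *Asymptotic theory of finite dimensional normed spaces*. Lecture Notes in Mathematics, Vol. 1200. Berlin: Springer.

Ndiaye, M., & Michelot, C. (1998). Efficiency in constrained continuous location. *European Journal of Operational Research*, *104*, 288–298.

Rudelson, M. (2000). Distances between non-symmetric convex bodies and the $MM^*$-estimate. *Positivity*, *4*, 161–178.

Schneider, R. (2014). *Convex bodies: the Brunn–Minkowski theory* (2nd ed.). Cambridge: Cambridge University Press.

Walsh, C. (2007). The horofunction boundary of finite-dimensional normed spaces. *Mathematical Proceedings of the Cambridge Philosophical Society*, *142*, 497–507.
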